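# Matrix Completion via Nonconvex Regularization: Finding a Proximal Gradient Fixed Point Is PLS-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schatten-$q$ penalties with $0<q<1$ reduce the bias of the nuclear norm in matrix completion. Since global minimization is out of reach, the usual goal is a local solution computed by proximal gradient descent (PGD). We show that this goal is itself as hard as general local search. For every fixed rational $q\in(0,1)$ and every fixed rational step size below one, finding an approximate fixed point of PGD is PLS-complete, even though saddle points are accepted. Finding any nonzero local minimizer is PLS-hard, even when all of them have rank one. Hence no algorithm can turn eventually linear convergence into a running time polynomial in the input size and $\log(1/\varepsilon)$, unless all of PLS is solvable in polynomial time. We also prove unconditionally that PGD started at zero can change rank exponentially many times in the matrix dimension.

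## I. Introduction

Matrix completion seeks a low-rank matrix from entries $Y_{ij}$ observed on a set $\Omega$. A standard formulation is

$$\min_X\ F(X):=\tfrac12\|\mathcal P_\Omega(X-Y)\|_F^2+\lambda\sum_l\sigma_l(X)^q. \tag{1}$$

The penalty is the nuclear norm for $q=1$, the rank for $q=0$, and the Schatten-$q$ penalty in between. PGD for (1) alternates a gradient step with singular value thresholding [2].

Wen, Ying, Liu and Truong [1] asked whether PGD reaches a local minimizer, and how fast. For discontinuous thresholding functions, they showed that the rank changes finitely often and gave conditions for an eventually linear rate. Convergence for Schatten-$q$ problems has been studied further in [3], [4]. Global guarantees for related nonconvex formulations hold under random sampling or restricted isometry [5]–[7]. These results do not bound the time before the linear phase on a general instance.

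Known hardness results for matrix completion concern global solutions [8], [9], and local solutions are commonly taken as the tractable substitute. For linearly constrained $\ell_q$ minimization of vectors this is justified: the global problem is NP-hard, but a local minimizer can be found in polynomial time [10].

The complexity of local search is measured by the class PLS [11], [12]. Finding KKT points on a box is complete for $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ [13], even for quadratic programs [14]. For general smooth objectives given by programs, unconstrained stationarity and second-order stationarity are PLS-complete [15], [16]. Local minimization of quadratic programs is treated in [17]. These are the closest results we know. In (1), however, the loss and penalty are prescribed, and an instance can only choose the data and $\lambda$.

### A. Contribution

For each rational $q\in(0,1)$ we prove the following.

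1. Finding an approximate PGD fixed point is PLS-complete.
2. Finding a nonzero local minimizer is PLS-hard. A version also holds for $q=0$.
3. PGD from zero can change rank $2^{\Omega(n)}$ times on a matrix of dimension $O(n)$.

The first result needs more than an encoding of local search in a landscape, because saddle points may be fixed points too. For an efficiently computable Lipschitz self-map of a ball, finding approximate fixed points is in PPAD, so PLS-hardness would imply $\mathrm{PLS}\subseteq\mathrm{PPAD}$. We use the feature emphasized in [1]: the thresholding function jumps over an interval $(0,\beta)$. In our instances, every unwanted stationary point would need a singular value near $\beta/2$.

*Outline:* Section II defines the algorithm and the search problems. Section III gives the results and the reductions. Section IV concludes. Technical proofs are in the appendices.

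*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, and $[N]=\{1,\dots,N\}$. Distances between matrices are Frobenius distances. Parameters are chosen in a stated order. Constants in $O(\cdot)$ depend only on data fixed earlier and have polynomial bit length. An $o(1)$ term decays as a fixed power of the parameter being chosen. Thus "large" and "small" can always be met with polynomially many bits.

## II. Proximal Gradient Algorithm and Local Search

### A. Proximity Operator

Fix a rational $L>1$. PGD chooses $X^{k+1}\in T(X^k)$, where

$$T(X')=\arg\min_X\Big\{\lambda\sum_l\sigma_l(X)^q+\frac L2\|X-Q\|_F^2\Big\},\qquad Q=X'+\frac1L\mathcal P_\Omega(Y-X').$$

For $0<q<1$, put

$$\beta=\big(2\lambda(1-q)/L\big)^{1/(2-q)},\qquad \tau=\beta+\lambda q\beta^{q-1}/L,\qquad s=L\tau .$$

The following two facts are standard [1], [2].

*Property 1. [Singular value thresholding]:* Let $0<q<1$, and let $X\in T(X')$ have $n$ rows and at least $n$ columns. Set $Z=L(Q-X)$. There are orthonormal families $\hat u_l,\hat v_l$ such that

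$$X=\sum_{l=1}^n\sigma_l\hat u_l\hat v_l^T,\qquad Z=\sum_{l=1}^n\zeta_l\hat u_l\hat v_l^T=\mathcal P_\Omega(Y-X)+E. \tag{2}$$

Here $\sigma_1\ge\dots\ge\sigma_n$, $\sigma_l\in\{0\}\cup[\beta,\infty)$ and $0\le\zeta_l\le s$. If $\sigma_l>0$, then $\zeta_l=\lambda q\sigma_l^{q-1}$. The error $E=(L-\mathcal P_\Omega)(X'-X)$ satisfies $\|E\|_F\le L\|X-X'\|_F$.

*Property 2. [Sufficient decrease]:* For $q\in[0,1]$ and $X\in T(X')$,

$$F(X)\le F(X')-\tfrac{L-1}2\|X-X'\|_F^2 .$$

### B. Search Problems

*Definition 1. [FIX]:* Given $\Omega$ and rational $Y$, $\lambda>0$, $\varepsilon>0$ in binary, find a rational $X'$ with

$$F(X')\le F(0)+1,\qquad \operatorname{dist}(X',T(X'))\le\varepsilon .$$

The second condition is the usual stopping rule. The first excludes points near infinity, where the slope of the penalty vanishes.

By Property 2, PGD from zero reaches a solution in $O(1+F(0)/\varepsilon^2)$ steps. For $q=1$, convex minimization to accuracy $\min\{1,(L-1)\varepsilon^2/2\}$ solves FIX in polynomial time.

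*Property 3 [12]. [Local Max-Cut]:* The following problem is PLS-complete. Given a symmetric integer matrix $W$ of order $N_0$ with zero diagonal, find $\chi\in\{\pm1\}^{N_0}$ with $\chi_i(W\chi)_i\le0$ for all $i$.

We call a problem PLS-complete if it reduces to and from Local Max-Cut in polynomial time.

## III. Complexity Analysis

### A. Main Results

*Theorem 1. [Fixed points]:* Fix rational $q\in(0,1)$ and $L>1$. Then FIX is PLS-complete. It is also PLS-hard to find a matrix within distance $1$ of an exact fixed point $X\in T(X)$, with no condition on $F(X)$.

*Theorem 2. [Local minimizers]:* Fix a rational $q\in(0,1)$. It is PLS-hard to find a matrix within distance $1$ of a nonzero local minimizer of $F$, even on instances where these exist and all have rank one. For $q=0$, the same holds for local minimizers satisfying $F(X)\le F(X^0)$, where $X^0$ is a given rank-one matrix.

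Zero must be excluded because it is always a local minimizer.

*Theorem 3. [Rank changes]:* Fix rational $q\in(0,1)$ and $L>1$. For every large $m$ there is an instance with $O(m)$ rows and columns, and entries of $\operatorname{poly}(m)$ bits, on which every PGD sequence from zero changes rank at least $2^{m-5}$ times.

Hard thresholding behaves differently. For $q=0$, comparing $X^{k+1}$ with $Q$ in the proximal subproblem gives $F(X^{k+1})\le(1-1/L)F(X^k)+\lambda n$. So $F=O(\lambda n)$ after $O(\log(2+F(X^0)/\lambda))$ steps. Each later rank change has step length at least $\sqrt{2\lambda/L}$ and lowers $F$ by at least $\lambda(L-1)/L$. Only $O(n)$ more changes can occur.

### B. Polynomials Inside Matrix Completion

*Definition 2. [Admissible polynomial]:* A rational polynomial is *admissible* if it has the form

$$P(x)=\sum_kc_kx_k^4+\sum_{k,l}c_{kl}x_k^2x_l+(\text{terms of degree at most }2) \tag{3}$$

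with every $c_k>0$. This class is preserved by shifting and rescaling individual coordinates.

*Definition 3. [Pinned loss]:* Take rows $I$ and columns $J=\{\bullet\}\cup[N]$. A row is either *free*, with a variable $u_i$, or *pinned*, with $u_i=\bar u_i$ fixed. Set $v_\bullet=\mu\ge1$ and $v_k=x_k$. A *pinned loss* is

$$\Phi(u,x)=\tfrac12\sum_{(i,j)\in\Omega_0}(u_iv_j-y_{ij})^2,\qquad \Psi(x)=\min_u\Phi(u,x).$$

We require that column $\bullet$ is fully observed, with $y_{i\bullet}=\bar u_i\mu$ in pinned rows. We also require that each column $k\in[N]$ is observed in a pinned row with $\bar u_i\neq0$. Note that $\Phi$ is $1$-strongly convex in $u$.

*Lemma 1:* Given an admissible $P$ and rationals $\delta,C_0>0$, one can compute in polynomial time a pinned loss and a ball centered at $0$ with these properties:

- The ball contains every $x$ with $\|\nabla\Psi(x)\|\le C_0$ or $\Psi(x)\le\Psi(0)+C_0$.
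- On the ball, $\Psi-\Psi(0)$ and $P-P(0)$ agree to within $\delta$, as do their gradients and Hessians.

*Proof:* See Appendix A.

The next lemma describes all fixed points of an instance of (1). From here on, $\beta$ and $s$ refer to $\lambda=1$.

*Lemma 2:* Given an admissible $P$ in $N$ variables and $\delta\in(0,1)$, one can compute in polynomial time an instance with $\lambda=1$ and $n$ rows, a tolerance $\varepsilon\le1$, and a number $\Gamma\ge2/\delta$. For $N$ designated entries of row $0$, write $x_k=X_{0k}/\Gamma$. The following hold.

(a) Suppose $X$ is an exact fixed point, or $X\in T(X')$ with $\|X-X'\|_F\le\varepsilon$ and $F(X')\le F(0)+1$. Then

$$\|\nabla P(x)\|\le s+1,\qquad |\partial_kP(x)|\le|x_k|+\delta\ \ \forall k,\qquad \|x+\nabla P(x)\|\notin[\beta/4,\,3\beta/4]. \tag{4}$$

(b) Every PGD sequence from zero has an infinite subsequence along which $x$ starts within $\delta$ of $0$, moves by at most $\delta$ between consecutive terms, and satisfies $P(x)\le P(0)+1$. Along it, the rank is $n-1$ when $\|x\|\le\beta/2$ and is $n$ when $\|x\|\ge s+1$.

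*Proof:* See Appendix B.

In this construction, $\|x+\nabla P(x)\|$ approximates the smallest singular value. The last condition in (4) therefore expresses the jump of the thresholding function.

### C. Polynomials That Encode Local Search

Call $z$ a *$\delta$-KKT point* of $p$ on $\prod_i[-\rho_i,\rho_i]$ if, for every $i$,

$$|z_i|\le\rho_i+\delta,\qquad \operatorname{sign}(z_i)\,\partial_ip(z)\le\delta,\qquad |z_i|\le\rho_i-\delta\ \Rightarrow\ |\partial_ip(z)|\le\delta .$$

*Lemma 3:* Let $p$ have the form (3), with no sign condition. Given rationals $\rho_i\ge1$ and $\delta\in(0,1)$, one can compute in polynomial time an admissible $P(z,y)$ and $\xi>0$ with the following properties.

If $\|h\|\le1$ and $\|\nabla(P+h^Tz)\|\le\xi$, then $\|y\|_\infty\le2$ and $z$ is a $\delta$-KKT point of $p+h^Tz$. If also $\nabla^2P\succeq-\xi I$, then $\partial_{ii}p(z)\ge-\delta$ whenever $|z_i|\le\rho_i-\delta$.

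*Proof:* See Appendix C.

*Lemma 4:* Given $W$, one can compute in polynomial time an admissible $P$ and $\delta>0$ such that every solution of (4) has $|x_i|\ge\delta$ for $i\le N_0$, and $(\operatorname{sign}x_i)_{i\le N_0}$ solves Local Max-Cut.

*Proof:* See Appendix D.

### D. Proofs of the Theorems

*Proof of Theorem 1:* Apply Lemma 2(a) to the polynomial of Lemma 4. A solution of either search problem lies within distance $1$ of a matrix $X$ covered by that lemma. The entries $X_{0i}$, $i\le N_0$, have magnitude at least $2$, and their signs solve Local Max-Cut. These signs can therefore be read from the solution. Membership in PLS is proved in Appendix F. ∎

*Proof of Theorem 2:* See Appendix E.

*Proof of Theorem 3:* We use a variant of Nesterov's Chebyshev–Rosenbrock function [18]:

$$P=Kz_0^2+M\sum_{k=0}^{m-1}(z_{k+1}-2z_k^2+1)^2+z_m^4 .$$

Write it in the coordinates $x_k=\eta(z_k+\frac12)$ for $k<m$ and $x_m=(s+1)(z_m+\frac12)$. Choose, in order, $K$ large, $M$ large, $\eta$ small and $\delta$ small. Apply Lemma 2. Since $P$ has $O(m)$ monomials, the instance can be taken to have $O(m)$ rows and columns (Appendix A).

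Along the subsequence of Lemma 2(b), $P\le K/4+2$. Hence $|z_0|\le0.6$, and each $z_k$ is as close as we wish to $\cos(2^k\arccos z_0)$.

Late terms satisfy (4), since the step lengths tend to zero. Differentiate $P$ in the direction $\dot z_0=1$, $\dot z_{k+1}=4z_k\dot z_k$. The middle sum contributes zero and $|\dot z_k|\le8^k$. Thus $K|z_0|\le C8^m$ with $C=C(q,L)$, and so $|z_0|\le1/4$.

Consequently $z_0$ crosses $[-1/2,-1/4]$ in arbitrarily small steps. Over this interval, $\cos(2^m\arccos z_0)$ completes at least $\lfloor2^m/(8\pi)\rfloor$ periods. The rank is $n-1$ when $z_m$ is near $-1/2$, and $n$ when $z_m$ is near $1$. Each period therefore contains a rank change. ∎

## IV. Conclusion

For $0<q<1$, the stopping condition of PGD defines a PLS-complete problem, whereas for $q=1$ it defines a polynomial-time problem. Local minimization is also PLS-hard, and rank identification can take exponentially many rank changes.

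These are worst-case results, with numbers of polynomial bit length but exponential range. Some such range is necessary for FIX, since PGD is efficient when $F(0)/\varepsilon^2$ is polynomially bounded. We have not classified FIX for $q=0$.

## Appendix A: Proof of Lemma 1

We eliminate $u$, as in variable projection [19]. For $S\subset[N]$ with $1\le|S|\le2$, let $t_S=1+\|x_S\|^2/\mu^2$. A free row observed on $\{\bullet\}\cup S$ contributes to $2\Psi$ the term

$$\text{const}-\frac{(\mu y_{i\bullet}+\sum_{k\in S}y_{ik}x_k)^2}{\mu^2t_S}.$$

It can thus supply $-\ell(x_S)^2/t_S$ for any rational affine $\ell$. A pinned row can supply $\varphi(x_l)^2$ for any rational affine $\varphi$. Moreover,

$$\mu^2\varphi^2-\mu^2\varphi^2/t_S=\varphi^2\|x_S\|^2/t_S .$$

So, up to a constant, $\Psi$ can be any positive rational combination of

$$\varphi(x_l)^2,\qquad -\ell(x_S)^2/t_S,\qquad \varphi(x_l)^2\|x_S\|^2/t_S\quad(l\in S). \tag{5}$$

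To realize a weight, write it as a sum of rational squares and use one scaled copy per square. Binary expansion gives polynomially many squares in polynomial time. For Theorem 3, which only asserts existence, four squares suffice.

*The combination.* First ignore the denominators. The third type in (5) gives $x_k^4$. With $\varphi=c/(2\eta)+\eta x_l$, it gives

$$c\,x_l\|x_S\|^2+\eta^2x_l^2\|x_S\|^2+\text{quadratic}.$$

Taking $S=\{l\}$ and $S=\{k,l\}$ produces every cubic term of (3). The first two types generate all quadratics up to constants. We obtain $P_\eta=P+\eta^2\Pi$, where $\Pi$ is a nonnegative quartic form independent of $\eta$. The construction of $x_k^4$ provides the pinned row required in Definition 3.

*Confinement.* Restore the denominators, with $\eta$ fixed. Up to a constant, $\Psi$ is a quadratic plus terms $\Pi_j(x_S)/t_S$, where $\Pi_j$ is homogeneous of degree $j\le4$. All these coefficients are independent of $\mu$. The quartic numerators are nonnegative and include $c_kx_k^4$ with $S=\{k\}$. Also,

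$$x^T\nabla(\Pi_j/t_S)=(j-2+2/t_S)\,\Pi_j/t_S .$$

Let $r=\|x\|_\infty\ge1$ and $g=r^2/(1+r^2/\mu^2)\ge\frac12\min(r^2,\mu^2)$. Since $\|x_S\|^2/t_S\le2g$, both $x^T\nabla\Psi(x)$ and $\Psi(x)-\Psi(0)$ are at least

$$(\min_kc_k)\,r^2g-O(rg+r^2).$$

This exceeds $r^2$ when $r$ and $\mu$ are large. So the points specified in the lemma lie in a ball independent of $\mu$. On any such ball, $\Psi-\Psi(0)=P_\eta-P_\eta(0)+O(\mu^{-2})$ in $C^2$.

For large $\mu$, those points therefore satisfy $\|\nabla P_\eta\|\le C_0+1$ or $P_\eta\le P_\eta(0)+C_0+1$. Because $\Pi\ge0$ and $x^T\nabla\Pi\ge0$, they lie in a ball independent of $\eta$ as well. Choose $\eta$ small for this ball, and then $\mu$ large. ∎

## Appendix B: Proof of Lemma 2

### A. The Instance

Apply Lemma 1 to $P/q$, with $C_0$ large and the accuracy small. Let $d$ be a large power of two for which $\gamma=d^{1-q/2}$ is an integer. Let $a$ be a large fixed power of $d$, and put $b=d^2a$ and $\Gamma=\gamma b$.

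The rows are $\{0\}\cup I\cup\{\star\}$, so $n=|I|+2$. The columns are $\{0\}\cup J$, together with a *backing column* $i'$ for each row $i\ne\star$. The *free lines* are the free rows of $I$ and the columns $[N]$. Set

$$\bar u_0=b,\qquad \bar u_\star=-1/\gamma,\qquad \bar v_0=a,\qquad \bar v_\bullet=\mu,$$

and let $\bar u,\bar v$ vanish on free lines and backing columns. Observe exactly these entries:

- $Y_{ij}=\gamma y_{ij}$ on $\Omega_0$;
- $Y_{ij}=\gamma\bar u_i\bar v_j$ for nonfree $i$ and $j\in\{0,\bullet\}$;
- $Y_{\star k}=0$ for $k\in[N]$;
- every entry of each backing column, with $Y_{ii'}=d$ and zeros elsewhere.

The backing columns reproduce the smoothed penalty $\operatorname{tr}(XX^T+d^2I)^{q/2}$ of [20] on all rows except $\star$.

Below, $O(\cdot)$ and $o(1)$ refer to $d\to\infty$. The symbol $\omega$ denotes a term $O(d^Ca^{-c})$, where $C,c>0$ depend only on $q$. We choose $a$ so that every such term in the proof is $o(1)$.

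### B. Structure of Slowly Moving Iterates

Call $X\in T(X')$ *calm* if $\|X-X'\|_F\le\varepsilon_0:=1/(\gamma ad)$. Put $F_*=(\gamma ab)^q+|I|d^q$. We analyze a calm $X$ in two cases.

- **Case A:** the hypothesis of part (a) holds. Since $\|X\|^q\le F(X)$, we can choose $\varepsilon\le\varepsilon_0$ so that $\|E\|_F(b+\|X\|)=\omega$. At an exact fixed point, $E=0$.
- **Case B:** $F(X)\le F_*+O(1)$.

In both cases, (2) gives $X=Y+O(1)$ on $\Omega$ and $Z=O(\varepsilon_0)$ off $\Omega$. The entry $(0,0)$ and the backing columns then give

$$\sigma_1\ge\gamma ab-O(1),\qquad \sigma_{n-1}\ge d-O(1). \tag{6}$$

Let $\hat u_n^-$ denote $\hat u_n$ with coordinate $\star$ deleted.

**Step 1: $\sigma_2=O(d)$.** In Case B, (6) implies $F(X)\ge F_*-o(1)$ and

$$\sigma_n=O(1),\qquad \sigma_l^q=d^q+O(1),\qquad \sigma_l^2=d^2+O(\gamma^2)\quad(1<l<n). \tag{7}$$

Consider Case A. The backing columns give $d\|\hat u_n^-\|\le\sigma_n+O(1)$. Also $\zeta_n=O((1+\sigma_n)^{q-1})$. Treating $\sigma_n\le d$ and $\sigma_n>d$ separately shows $\zeta_n\|\hat u_n^-\|=O(d^{q-1})$. With (6), every row of $Z$ other than $\star$ has norm $O(d^{q-1})$.

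The data on free lines are $O(d)$, and $Y_{\star k}=0$. Hence, for a free row $i$,

$$q\sum_l\sigma_l^q\,\hat u_l(i)^2=\sum_jZ_{ij}X_{ij}=O(d^q),$$

and likewise for a free column.

For a large constant $C$, the singular vectors with $\sigma_l>Cd$ therefore have total squared mass at most $1/2$ on the free lines. Let $X_c$ be $X$ with the free lines deleted. If $\sigma_2>Cd$, it follows that $\sigma_2(X_c)\ge\sigma_2/2-Cd$. But $X_c$ is fully observed and lies within $O(d)$ of a rank-one matrix. Thus $\sigma_2=O(d)$.

**Step 2: the leading component.** Write

$$X=\gamma uv^T+R,\qquad R=\sum_{l\ge2}\sigma_l\hat u_l\hat v_l^T=O(d),$$

and normalize $u_0=b$. Row $0$ and column $0$ show that all nonfree coordinates of $u,v$ equal those of $\bar u,\bar v$ up to $\omega$. The pinned rows and column $\bullet$ then bound the free coordinates by $O(d/\gamma)$.

Since $u^TR=0$ and $Rv=0$, row $0$ and column $0$ of $R$ are $\omega$. In particular, $v_k=x_k+\omega$. Also $\zeta_1=\omega$, and

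$$Zv=\zeta_1\frac{\|v\|}{\|u\|}u,\qquad Z^Tu=\zeta_1\frac{\|u\|}{\|v\|}v .$$

These identities give $Z_{\star0}=\omega$. For free $i$ and $k$, the entries $(i,0)$ and $(0,k)$ are unobserved, so they also give

$$\sum_{j\in J}Z_{ij}v_j=O\Big(\frac1{\gamma d}\Big),\qquad\text{and, in Case A,}\qquad \sum_{i\ne0}Z_{ik}u_i=\omega. \tag{8}$$

Let $J'=J\cup\{0,0'\}$. Row $\star$ is fully observed, so

$$R_{\star j}+Z_{\star j}=\begin{cases}x_j+\omega,&j\in[N],\\ \omega,&j\in J'\setminus[N].\end{cases} \tag{9}$$

Thus row $\star$ of $R$ has norm $O(1+\|x\|)$. Its squared norm is $\sum_{l\ge2}\sigma_l^2\hat u_l(\star)^2$, and $\hat u_1(\star)=\omega$. By (6),

$$\|\hat u_n^-\|^2=\sum_{l<n}\hat u_l(\star)^2=O\big((1+\|x\|)^2/d^2\big).$$

Put $A=q\sum_{1<l<n}\sigma_l^{q-2}\hat u_l\hat u_l^T$. Then $\|A\|=O(\gamma^{-2})$, and

$$Z_{ij}=(AR)_{ij}+O\big((1+\|x\|)/d\big)\qquad(i\in I). \tag{10}$$

**Step 3: the columns $R_j$, $j\in J'$, are $O(\gamma)$.** In Case B, (7) gives $\|R\|_F^2=|I|d^2+O(\gamma^2)$. The entries $R_{ii'}$, $i\in I$, account for $|I|d^2+O(d)$ of this. The claim follows because $d\le\gamma^2$.

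In Case A, only $j\in J$ needs attention. For every column,

$$\sum_iZ_{ij}R_{ij}=q\sum_{l\ge2}\sigma_l^q\,\hat v_l(j)^2\ge q\sigma_2^{q-2}\|R_j\|^2, \tag{11}$$

and $\sigma_2^{2-q}=O(\gamma^2)$.

Let $r=\max_{k\in[N]}\|R_k\|/\gamma$. The pinned rows give $\|x\|=O(1+r)$. Then (10) gives $\gamma Z_{ik}=O(1+r)$ for $i\in I$. On observed entries, $R_{ik}=Y_{ik}-\gamma u_iv_k-Z_{ik}+\omega$. By (8),

$$\sum_iZ_{ik}R_{ik}\le\sum_{i:(i,k)\in\Omega}Z_{ik}Y_{ik}+\omega=O(1+r).$$

With (11), this gives $r^2=O(1+r)$. So $r=O(1)$ and $x=O(1)$.

For a free row, (8) now gives $Z_{i\bullet}=O(1/\gamma)$. Each nonfree row has $Z_{i\bullet}R_{i\bullet}\le\omega$, because $R_{0\bullet}=\omega$ and $R_{i\bullet}=-Z_{i\bullet}+\omega$ otherwise. Applying (11) gives $R_\bullet=O(\gamma)$.

In both cases, all free coordinates of $u,v$ are now $O(1)$.

**Step 4: the reduced equations.** Up to $O(\gamma)$, the matrix $R$ consists of the entries $R_{ii'}=d$, $i\in I$. So $\sigma_l=d(1+o(1))$ for $1<l<n$. Up to sign, $\hat u_1$ and $\hat u_n$ approach the coordinate vectors of rows $0$ and $\star$. Hence $\gamma^2A=q\operatorname{diag}(\mathbf 1_I)+o(1)$, and (10) becomes

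$$\gamma Z_{ij}=qR_{ij}/\gamma+o(1)\qquad(i\in I,\ j\in J). \tag{12}$$

On $\Omega_0$ we have $R_{ij}/\gamma=y_{ij}-u_iv_j+o(1)$. Off $\Omega_0$, (12) gives $R_{ij}/\gamma=o(1)$. The first part of (8) therefore yields $\nabla_u\Phi=o(1)$. By strong convexity,

$$\Phi(u,x)=\Psi(x)+o(1),\qquad \nabla_x\Phi(u,x)=\nabla\Psi(x)+o(1).$$

Choose signs so that $\hat u_n(\star)>0$. The bound on row $\star$ of $R$ gives $\sigma_n=O(1)$. For $1<l<n$ and $j\in J'$, we have $\sigma_l\hat u_l(\star)=O(1)$ and $\hat v_l(j)=\hat u_l^TR_j/\sigma_l=o(1)$. Thus

$$R_{\star j}=\sigma_n\hat v_n(j)+o(1),\qquad Z_{\star j}=\zeta_n\hat v_n(j)+o(1)\qquad(j\in J').$$

The rows $I$ of $R\hat v_n=\sigma_n\hat u_n$ show that $\hat v_n=O(\gamma/d)$ outside $J'$. Put $h=(Z_{\star k})_{k\in[N]}$. Since $\sigma_n,\zeta_n\ge0$, (9) gives

$$\|x\|=\sigma_n+\zeta_n+o(1),\qquad \|x-h\|=\sigma_n+o(1),\qquad |h_k|\le|x_k|+o(1). \tag{13}$$

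### C. Proof of Part (a)

Multiply the second part of (8) by $\gamma$, and use (12) and $\gamma\bar u_\star=-1$. This gives $q\nabla\Psi(x)=-h+o(1)$. Since $\|h\|\le s$, the point $x$ lies in the ball of Lemma 1. There $q\nabla\Psi$ is as close to $\nabla P$ as we wish. Now (4) follows from (13) and $\sigma_n\notin(0,\beta)$.

### D. Proof of Part (b)

We first evaluate $F$ in Case B. The loss is $\frac12\zeta_n^2+o(1)$, and $\sigma_1^q=(\gamma ab)^q+\omega$. By (7), Taylor expansion and Step 4,

$$\sum_{1<l<n}(\sigma_l^q-d^q)=\frac q{2\gamma^2}\big(\|R\|_F^2-|I|d^2\big)+o(1)=q\Psi(x)+o(1).$$

Therefore

$$F(X)=F_*+q\Psi(x)+\tfrac12\zeta_n^2+\sigma_n^q+o(1). \tag{14}$$

Now start PGD at zero. Each step adds $(\mathcal P_\Omega(Y-X^k)-Z)/L$, where $\|Z\|\le s$. After $k_0=O(\log d)$ steps, the observed errors are $O(1)$ and the unobserved entries are $O(\log d)$.

We claim that $F(X^{k_0})\le F_*+O(1)$. Let $\tilde v$ equal $\bar v$, except that $\tilde v_{0'}=d/(\gamma b)$. Up to $\omega$, the matrix $\mathcal P_\Omega Y-\gamma\bar u\tilde v^T$ is supported on rows $I$ and has the form $[\,O(\gamma),\ dI\,]$. Hence the singular values of $X^{k_0}$ satisfy

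$$\sigma_1^q=(\gamma ab)^q+\omega,\qquad \sigma_2\le d+O(d^{1-q}).$$

Adding $1/(\gamma b)$ times row $0$ to row $\star$ leaves a vector of norm $O(1)$, so $\sigma_n=O(1)$. This proves the claim.

Take the subsequence of calm iterates after $k_0$. It is infinite by Property 2, and all its terms fall under Case B. They satisfy $F\ge F_*-o(1)$, so the squared step lengths after $k_0$ sum to $O(1)$.

The noncalm steps thus have total length $O(1/\varepsilon_0)$. Together they move $x$ by $O(1/(\varepsilon_0\Gamma))=O(1/d)$. So along the subsequence, $x$ starts at $o(1)$ and moves by $o(1)$ between terms.

By (13) and (14), the first term has value $F_*+q\Psi(0)+o(1)$. Monotonicity and (14) give $\Psi(x)\le\Psi(0)+o(1)$ for all later terms. Lemma 1 then gives $P(x)\le P(0)+1$. The rank statements follow from (6) and (13). ∎

## Appendix C: Proof of Lemma 3

By rescaling, assume $\rho_i=1$. This changes the tolerances and the bound on $h$ by factors of polynomial bit length.

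Let $m$ be a large polynomial in the input size, and put $M=2^{m^2}$ and $\xi=1/M$. In this appendix, $O(\cdot)$ hides factors $2^{O(m)}$. Define

$$P=p(z)+\frac M2\sum_i\sum_{k=0}^me_{ik}^2,\qquad e_{ik}=y_{ik}^2-y_{i,k+1},\qquad y_{i0}=z_i,\quad y_{i,m+1}=0 .$$

This polynomial is admissible.

*Bounds.* Let $r=\max|y_{ik}|$ and $e=\max|e_{ik}|$. Then $r^2-r\le e$, so $r\le1+e$ and $r^2\le1+2e$. Apply the operator $\sum_{i,k}2^ky_{ik}\partial_{y_{ik}}$ to $P+h^Tz$. It multiplies $e_{ik}$ by $2^{k+1}$, so the gradient bound gives

$$Me^2\le O(1+r^4)=O(1+e^2).$$

Thus $e=O(M^{-1/2})$ and $r\le1+O(M^{-1/2})$.

*First-order conditions.* Fix $i$ and drop it from the chain notation. Induction gives $y_k=z_i^{2^k}+O(M^{-1/2})$. Put $f_k=Me_k$. The gradient equations are

$$f_{k-1}=2y_kf_k+O(\xi)\quad(1\le k\le m),\qquad \partial_ip+h_i=-2z_if_0+O(\xi).$$

Hence

$$f_k=My_m^2\prod_{l=k+1}^m(2y_l)+O(\xi).$$

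If $|z_i|\le1-\delta$, then $y_{m-1},y_m=O(M^{-1/2})$. If some $y_k$ with $k\ge1$ is negative, then $|y_k|\le e$, and so $|y_m|\le2e$. In either case, $f_k=O(M^{-1/2})$ for $k<m$. In all other cases, $f_0\ge-O(\xi)$. This proves the KKT conditions.

*Second-order condition.* Suppose $|z_i|\le1-\delta$. Use the direction $\dot y_0=1$, $\dot y_{k+1}=2y_k\dot y_k$ for $k<m$. Then $\dot y_m=O(M^{-1/2})$, and the Hessian form equals

$$\partial_{ii}p+2\sum_{k<m}f_k\dot y_k^2+6My_m^2\dot y_m^2=\partial_{ii}p+O(M^{-1/2}).$$

It is at least $-O(\xi)$, which proves the last claim. ∎

## Appendix D: Proof of Lemma 4

### A. A Direction of Negative Curvature

We start from the standard relaxation of Max-Cut to a box. Let

$$H=2W-I,\qquad f(z)=\tfrac12z^THz,\qquad z\in[-1,1]^{N_0}.$$

By integrality,

$$\chi_i(H\chi)_i<1\ \text{ for all }i\quad\Longrightarrow\quad\chi\text{ solves Local Max-Cut}. \tag{15}$$

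Every principal minor of $H$ is odd, and hence nonzero. Let $B$ be an integer of polynomial bit length that bounds all minors in absolute value.

Choose $D=2^e\ge2$ so that $\theta=(1-1/(2B))^D$ satisfies $N_0\theta\le1$ and $3BN_0\theta(s+1)\le\beta/8$. Define

$$\nu_i(z)=(1-z_i^D)\prod_{j<i}z_j^D,\qquad g(z)=\nu(z)^THz .$$

The vector $\nu$ will select the first fractional coordinate, along which $f$ has curvature $-1$.

### B. The Polynomial

Compute $g$ by a circuit with gates $z_j=\pi_j(z_1,\dots,z_{j-1})$, $j>N_0$, where each $\pi_j$ is affine or the square of one variable. Use repeated squaring for $z_i^D$. For products, use balanced trees and $4xy=(x+y)^2-(x-y)^2$. Call the output variable $t$.

Give each input radius $1$, and give the $k$th repeated square radius $1+4^{k-e}$. For every other gate, take the radius to be one more than the supremum of $|\pi_j|$ on the box of earlier variables. The trees have logarithmic depth, so all radii have polynomial bit length. On the resulting box,

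$$|\pi_j|\le\rho_j-4^{-e}. \tag{16}$$

Let $\kappa$ be small, and put

$$p=f+\frac1{2\kappa^2}\sum_j(z_j-\pi_j)^2 .$$

Apply Lemma 3 with accuracy $\kappa^2$ to obtain $P_0(w)$ and $\xi$, where $w$ lists all the variables. Let $\beta_0$ be a rational within $\kappa$ of $\beta/2$. With $\eta$ small, define

$$x_t=\beta_0+t/\kappa,\qquad x_k=\eta w_k\ \ (w_k\ne t),\qquad P(x)=\kappa^{-2}P_0(w),\qquad \delta=\eta/2 .$$

Suppose $x$ satisfies (4), and put $h=-\partial P/\partial x_t$. Then $|h|\le s+1$ and $\|\nabla(P_0+\kappa ht)\|\le\xi$. By Lemma 3, $z$ is a $\kappa^2$-KKT point of $p+\kappa ht$.

In particular, $w$ is bounded independently of $\eta$. By the second condition of (4), all coordinates of $x+\nabla P(x)$ other than $t$ are as small as we wish.

### C. Eliminating the Gates

The constants below are independent of $\kappa$. Put $r_j=(z_j-\pi_j)/\kappa^2$. The derivative of $p+\kappa ht$ at gate $j$ is

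$$r_j-\sum_{l>j}r_l\,\partial_j\pi_l+\kappa h\,\mathbf 1_{\{j\text{ is the output}\}} .$$

Argue backward, assuming $r_l=O(1)$ for $l>j$. If $|z_j|>\rho_j-\kappa^2$, then (16) makes $\operatorname{sign}(z_j)r_j$ at least a constant multiple of $\kappa^{-2}$. This violates the KKT sign condition. So the displayed derivative is $O(\kappa^2)$, and $r_j=O(1)$.

All gates therefore have their exact values up to $O(\kappa^2)$. The displayed equations are then the chain rule for $g$. Writing $z$ for the inputs only, we get

$$t=g(z)+O(\kappa^2),\qquad \partial_ip=(Hz)_i+\kappa h\,\partial_ig(z)+O(\kappa^2). \tag{17}$$

### D. Excluding Fractional Points

Let $S=\{i:|z_i|\le1-\kappa^2\}$. By (17), $(Hz)_S=O(\kappa)$. Define $z^*$ by $z_i^*=\operatorname{sign}z_i$ off $S$ and $(Hz^*)_S=0$. Then $z=z^*+O(\kappa)$.

By Cramer's rule, the coordinates of $z^*$ have denominators at most $B$. So each satisfies either $|z_i^*|=1$ or $|z_i^*|\le1-1/B$. Call the latter coordinates *fractional*.

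For each input $i$, either $\partial_ip$ or $\nu_i$ is $O(\kappa^2)$. Multiply (17) by $\nu_i$ and sum:

$$g=-\kappa h\,\nu^T\nabla g+O(\kappa^2).$$

Moreover,

$$\nu^T\nabla g=\nu^TH\nu+\sum_{i,j}\nu_j(\partial_j\nu_i)(Hz)_i=\nu^TH\nu+O(\kappa).$$

To see the last equality, note that $(Hz)_i=O(\kappa)$ if $i$ is fractional. Otherwise $\nu_j\partial_j\nu_i$ contains the factor $1-z_i^D=O(\kappa)$.

Suppose there is a fractional coordinate, and let $i$ be the first. Then $\nu$ is within $N_0\theta+O(\kappa)$ of the $i$th unit vector in $\ell_1$ norm. Since $H_{ii}=-1$,

$$|\nu^TH\nu+1|\le3BN_0\theta+O(\kappa).$$

The $t$-coordinate of $x+\nabla P(x)$ is

$$x_t-h=\beta/2-h(\nu^TH\nu+1)+O(\kappa).$$

It lies within $\beta/8+O(\kappa)$ of $\beta/2$. This contradicts the last condition of (4).

Hence $z^*=\chi\in\{\pm1\}^{N_0}$, and $|x_i|\ge\eta/2$ for each input. The KKT sign condition and (17) give $\chi_i(H\chi)_i\le O(\kappa)<1$. Now (15) completes the proof. ∎

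## Appendix E: Proof of Theorem 2

Apply Lemma 3 to $f(z)=\frac12z^THz$ on $[-1,1]^{N_0}$, with $\delta$ small. Apply Lemma 1 to the resulting polynomial, with accuracy $\xi/2$.

Use rows $\{0\}\cup I$ and columns $\{0\}\cup J$. Put $\bar u_0=\bar v_0=a$ and $\bar v_\bullet=\mu$. Observe $y_{ij}$ on $\Omega_0$, and observe the whole nonfree block $Y_c=\bar u\bar v^T$. Choose $\lambda$ large, and then $a$ large.

Let $X^0$ be the rank-one matrix with these pinned factors and zero free coordinates. Its loss is $\Phi(0,0)$, independently of $a$.

### A. The Relevant Minimizers Have Rank One and Bounded Loss

For $q=0$, take $\lambda>\Phi(0,0)$. Then $F(X)\le F(X^0)$ forces rank one and loss $O(1)$. This sublevel set is closed, and it is bounded by the estimates in part B below. So it contains a global minimizer.

For $0<q<1$, a global minimizer exists by coercivity, and it is nonzero because $F(X^0)<F(0)$. Let $X=U\Sigma V^T$ be a compact SVD of any nonzero local minimizer. Put $Z=\mathcal P_\Omega(Y-X)$ and $\Lambda=\lambda q\Sigma^{q-1}$. Variations preserving the rank give

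$$ZV=U\Lambda,\qquad Z^TU=V\Lambda .$$

The second derivative in a single singular value gives

$$\sigma_l\ge\sigma_*:=(\lambda q(1-q))^{1/(2-q)}.$$

On a free row $i$,

$$\lambda q\sum_l\sigma_l^qU_{il}^2=\sum_{j:(i,j)\in\Omega}Z_{ij}(Y_{ij}-Z_{ij}),$$

and likewise on a free column. So $Z=O(1)$ on free lines, and the free rows $U_f,V_f$ of $U,V$ are $O(1/\sigma_*)$. These constants are independent of $\lambda$ and $a$. For the nonfree rows $U_c,V_c$, it follows that

$$Y_cV_c=U_c\big(\Sigma+\Lambda-\Sigma V_f^TV_f\big)+O(1/\sigma_*). \tag{18}$$

The bracket equals $(\Sigma+\Lambda)(I+O(\sigma_*^{-2}))$. So the right side has full column rank when $\lambda$ is large. Since $Y_c$ has rank one, so does $X$.

By (18) and its transposed version, the vectors $U_c,V_c$ make small angles with the lines spanned by $\bar u,\bar v$. The left side of (18) is therefore of order $a^2$. Now fix $\lambda$. Since $\Lambda=O(1)$, we get $\Sigma\asymp a^2$, and then both angles are $O(a^{-2})$.

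Thus the nonfree block is $X_c=\alpha Y_c+O(1)$ for a scalar $\alpha$. Finally, $ZV=U\Lambda$ gives $(Y_c-X_c)V_c=O(1)$, so $(1-\alpha)a^2=O(1)$. The loss is $O(1)$.

### B. Decoding

Write $X=uv^T$ with $u_0=a$. Bounded loss implies that the nonfree coordinates are within $O(1/a)$ of their pinned values. The pinned rows and column $\bullet$ then bound the free coordinates by $O(1)$.

Vary only the free coordinates. The loss agrees with $\Phi$, up to a constant, to within $O(1/a)$ in $C^2$. The first two derivatives of $\lambda(\|u\|\|v\|)^q$ are $O(a^{2q-2})$. Local minimality gives

$$\nabla\Phi=o(1),\qquad \nabla^2\Phi\succeq-o(1)I .$$

By strong convexity, the free part of $u$ is within $o(1)$ of the minimizer $u(x)$. Restricting the Hessian to directions tangent to the graph of $u(x)$ gives the same two estimates for $\Psi$.

By Lemmas 1 and 3, the inputs $z$ form a $\delta$-KKT point of $f$. No coordinate has $|z_i|\le1-\delta$, because $\partial_{ii}f=-1$. Hence $\chi=\operatorname{sign}z$ satisfies (15). Since $X_{0i}=az_i$, these signs are unchanged within distance $1$ of $X$. ∎

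## Appendix F: FIX Reduces to PLS

For rational $X$, the singular values of $Q$ and the threshold $\tau$ are algebraic numbers of polynomial degree and bit size. Distinct ones differ by at least $2^{-\operatorname{poly}}$, so they can be compared exactly. Hence an element $X^+\in T(X)$ can be approximated to any binary precision in polynomial time. The same is true of $F(X)$.

Put $e=\min\{1,(L-1)\varepsilon^2\}/16$, and let $\tilde F$ approximate $F$ to within $e$. The feasible solutions are the points of a fine rational grid with $\tilde F(X)\le\tilde F(0)$. They have polynomial bit length because $\lambda\|X\|^q\le F(X)$.

Since $F$ is Hölder continuous on bounded sets, the grid can be chosen so that rounding $X^+$ to a grid point $\tilde X$ changes $F$ by at most $e$. Move from $X$ to $\tilde X$ whenever this lowers $\tilde F$. This defines a PLS problem.

At a local optimum, $F(X)-F(X^+)\le3e$. Property 2 gives $\|X-X^+\|_F\le\varepsilon$. Also $F(X)\le F(0)+2e$, so $X$ solves FIX. ∎
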